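# A short proof of the limit theorem for empirical processes of independence

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Abdushukurov and Kakadjanova on the Gaussian limit of the empirical process of independence, for i.i.d. observations and square-integrable classes with finite $L_2$ bracketing entropy integrals. The bracketing central limit theorem, which the original proof quotes, is proved here as well. Chaining upward through lower brackets and downward through upper brackets makes every link nonnegative, and no truncation is needed.

*Keywords:* empirical processes of independence, entropy with bracketing, chaining, Donsker's theorem.

## Introduction

Let $(X_i,\delta_i)$, $i\ge1$, be independent copies of a pair $(X,\delta)$. Here $X$ takes values in an arbitrary measurable space $(\mathcal X,\mathcal B)$, and $\delta$ is the indicator of an event of probability $p\in(0,1)$. Write $\mathcal H$ for the hypothesis that $X$ and $\delta$ are independent. For $B\in\mathcal B$ and $j=0,1$ put

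$$
Q_j(B)=\mathbb P(X\in B,\ \delta=j),\qquad Q_{jn}(B)=\frac1n\sum_{i=1}^n I(X_i\in B,\ \delta_i=j),
$$

and let $Q=Q_0+Q_1$, $Q_n=Q_{0n}+Q_{1n}$ and $p_n=Q_{1n}(\mathcal X)$. The signed measure $\Lambda=Q_1-pQ$ vanishes exactly when $\mathcal H$ holds. Its sample counterpart is $\Lambda_n=Q_{1n}-p_nQ_n$.

Abdushukurov and Kakadjanova [1, Theorem 2.3] proved that the normalized difference $\Lambda_n-\Lambda$ has a Gaussian limit on every square-integrable class whose bracketing entropy integrals in $L_2(Q_0)$ and $L_2(Q_1)$ are finite. Under $\mathcal H$ the limit is the $Q$-Brownian bridge. The difficult part is tightness, for which they quote Ossiander's bracketing central limit theorem [2].

The purpose of this paper is to prove the whole result, tightness included, from the inequality $e^{-y}\le1-y+y^2/2$, $y\ge0$, and one union bound. We take for granted only the law of large numbers, the finite-dimensional central limit theorem (CLT), and two general facts on weak convergence stated in Section 1.

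## 1. Empirical processes of independence

We write $\mu f=\int f\,d\mu$. The space of bounded real functions on a set $T$, with the supremum norm, is denoted by $l^\infty(T)$. Weak convergence $\Rightarrow$ is defined through outer expectations, as in [3, 4], and $\mathbb P^*$ is outer probability.

For a nonempty class $\mathcal F$ of measurable functions on $\mathcal X$, the empirical process of independence studied in [1] is

$$
\Delta_nf=\Big(\frac{n}{p_n(1-p_n)}\Big)^{1/2}(\Lambda_n-\Lambda)f,\qquad f\in\mathcal F. \tag{1}
$$

We set $\Delta_n=0$ on the event $p_n\in\{0,1\}$, whose probability tends to zero.

If $P_n$ is the empirical measure of an i.i.d. sample from a law $P$, the ordinary empirical process is $\nu_ng=\sqrt n\,(P_n-P)g$. A *$P$-Brownian bridge* on a class $\mathcal K$ is a tight centered Gaussian element $\nu$ of $l^\infty(\mathcal K)$ with

$$
\mathbb E\,(\nu g\cdot\nu h)=P(gh)-Pg\,Ph. \tag{2}
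$$

The two general facts that we use involve neither entropy nor independence.

**(A)** [4, Theorem 18.14]. Let $Y_n$ be processes with paths in $l^\infty(T)$ whose finite-dimensional distributions converge weakly. Suppose that for all $\varepsilon,\eta>0$ there is a finite partition $\Pi$ of $T$ such that

$$
\limsup_{n\to\infty}\mathbb P^*\Big(\max_{C\in\Pi}\sup_{s,t\in C}|Y_n(s)-Y_n(t)|\ge\varepsilon\Big)\le\eta .
$$

Then $Y_n$ converges weakly to a tight random element of $l^\infty(T)$.

**(B)** (Slutsky's lemma and the continuous mapping theorem [4, Theorems 18.10, 18.11].) Let $Y_n\Rightarrow Y$ with $Y$ tight, and let $a_n$ converge in probability to a constant $a$. If a map $\Phi$ into a metric space is continuous at every point of the form $(y,a)$, then $\Phi(Y_n,a_n)\Rightarrow\Phi(Y,a)$.

The proofs of the bracketing CLT known to us combine chaining with Bernstein's inequality. Since the links of the chain have only second moments, they must be truncated, at a height depending on the scale and on $n$. This is the adaptive truncation of Bass [5] and Ossiander [2]. Streamlined versions are in [3, Theorem 2.5.6], [4, Lemma 19.34] and Pollard [6], who also gives the history. The method remains in use for dependent data [7], which we do not treat.

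Several of our ingredients are borrowed. The nested brackets and the entropy summation are standard. We use them in the form given by van de Geer and Lederer [8, Section 6], who chain along the lower endpoints and then truncate. Using lower endpoints for one inequality and upper endpoints for the other comes from the bracketing Glivenko–Cantelli theorem [4, Theorem 19.4]. The lower-tail bound in Lemma 2.1 is in Maurer [9]. The principle that lower bounds for nonnegative empirical means survive heavy tails is central to Mendelson [10].

What we add is the observation that two monotone chains, each controlled by lower tails alone, make truncation unnecessary. We have not found this argument in the literature.

## 2. Asymptotic results

Let $\mu$ be a finite measure. An *$\varepsilon$-bracket* in $L_2(\mu)$ is a set $[l,u]=\{g:l\le g\le u\}$, where $l\le u$ are real-valued square-integrable functions and $\mu(u-l)^2\le\varepsilon^2$. The inequalities are pointwise, as in [3, 4]. Almost-everywhere brackets are treated in Remark 2.

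Let $N(\varepsilon,\mathcal K,\mu)$ be the least number of $\varepsilon$-brackets covering $\mathcal K$, and put

$$
J(\mathcal K,\mu)=\int_0^1\sqrt{\log N(\varepsilon,\mathcal K,\mu)}\,d\varepsilon .
$$

The integrand is nonincreasing, so finiteness of $J$ does not depend on the upper limit, and it implies that every $N(\varepsilon,\mathcal K,\mu)$ is finite. In that case the maximum of the absolute values of the endpoints in one finite cover is a real-valued square-integrable envelope of $\mathcal K$. In particular, the processes below have bounded paths.

**Lemma 2.1.** *Let $\sigma,t>0$, and let $g\ge0$ be measurable with $Pg^2\le\sigma^2$. Then*

$$
\sup_n\mathbb P(\nu_ng\le-t)\le e^{-t^2/(2\sigma^2)},\qquad
\limsup_{n\to\infty}\mathbb P(\nu_ng\ge t)\le e^{-t^2/(2\sigma^2)}. \tag{3}
$$

**Proof.** For $s\ge0$,

$$
Pe^{-sg}\le1-sPg+s^2\sigma^2/2\le\exp(-sPg+s^2\sigma^2/2).
$$

Taking $s=\lambda/\sqrt n$ and using independence, we get $\mathbb Ee^{-\lambda\nu_ng}\le e^{\lambda^2\sigma^2/2}$. Markov's inequality with $\lambda=t/\sigma^2$ gives the first bound. By the CLT, $\nu_ng$ has a symmetric limit law with no atoms at $\pm t$. Thus the two probabilities in (3) have the same limit, which gives the second bound. $\square$

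We now prove Ossiander's theorem.

**Theorem 2.2.** *If $\mathcal K\subset L_2(P)$ and $J(\mathcal K,P)<\infty$, then $\nu_n\Rightarrow\nu$ in $l^\infty(\mathcal K)$, where $\nu$ is a $P$-Brownian bridge.*

**Proof.** *Nested brackets.* For each $k\ge1$, cover $\mathcal K$ by $N_k=N(2^{-k},\mathcal K,P)$ brackets of size $2^{-k}$, and assign to each $g\in\mathcal K$ one that contains it. The assignments at levels $1,\dots,k$ define a partition $\Pi_k$ of $\mathcal K$ into at most $M_k=N_1\cdots N_k$ cells.

Let $l_k$ be the maximum of the lower endpoints assigned to $g$ at these levels, and $u_k$ the minimum of the upper ones. These functions depend on $g$ only through its cell in $\Pi_k$, and

$$
l_k\le l_{k+1}\le g\le u_{k+1}\le u_k,\qquad P(u_k-l_k)^2\le4^{-k}. \tag{4}
$$

Put $t_k=2^{-k}\sqrt{2(k+\log M_{k+1})}$ and $r_m=\sum_{k\ge m}t_k$. Then $r_m\to0$, because

$$
\sum_{k\ge1}2^{-k}\sqrt{\log M_{k+1}}
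\le\sum_{k\ge1}2^{-k}\sum_{i=1}^{k+1}\sqrt{\log N_i}
\le4\sum_{i\ge1}2^{-i}\sqrt{\log N_i}\le8J(\mathcal K,P).
$$

*The union bound.* Let $E_{n,m}$ be the event that, for all $g\in\mathcal K$ and all $k\ge m$,

$$
\nu_n(l_{k+1}-l_k)>-t_k,\qquad \nu_n(u_k-u_{k+1})>-t_k,\qquad \nu_n(u_m-l_m)<t_m. \tag{5}
$$

By (4), the functions $l_{k+1}-l_k$, $u_k-u_{k+1}$ and $u_k-l_k$ are nonnegative and have second moments at most $4^{-k}$. As $g$ varies, there are at most $M_{k+1}$ functions of each kind. In particular, $E_{n,m}$ is measurable.

Apply the first bound in (3) to the first two conditions in (5), and the second bound to the finitely many instances of the third. Since $M_{k+1}\exp(-4^kt_k^2/2)=e^{-k}$, we obtain

$$
\limsup_{n\to\infty}\mathbb P(E_{n,m}^c)\le2\sum_{k\ge m}e^{-k}+e^{-m}\le5e^{-m}. \tag{6}
$$

*The two chains.* Suppose that $E_{n,m}$ occurs, and let $g\in\mathcal K$ and $K>m$. As $g-l_K\ge0$, we have $\nu_n(g-l_K)\ge-\sqrt n\,P(g-l_K)\ge-\sqrt n\,2^{-K}$. The same bound holds for $u_K-g$. Therefore

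$$
\begin{aligned}
\nu_n(g-l_m)&=\sum_{k=m}^{K-1}\nu_n(l_{k+1}-l_k)+\nu_n(g-l_K)\ge-r_m-\sqrt n\,2^{-K},\\
\nu_n(u_m-g)&=\sum_{k=m}^{K-1}\nu_n(u_k-u_{k+1})+\nu_n(u_K-g)\ge-r_m-\sqrt n\,2^{-K}.
\end{aligned}
$$

Letting $K\to\infty$ with $n$ fixed shows that both left-hand sides are at least $-r_m$. Their sum is $\nu_n(u_m-l_m)<t_m\le r_m$. Hence

$$
-r_m\le\nu_ng-\nu_nl_m\le2r_m\qquad\text{for all }g\in\mathcal K. \tag{7}
$$

All members of a cell of $\Pi_m$ have the same $l_m$. So on $E_{n,m}$ the oscillation of $\nu_n$ over each cell is at most $3r_m$. Together with (6), for $m$ large, this is the partition condition in (A). By the CLT, the finite-dimensional distributions converge to centered normal laws with covariance (2). $\square$

**Remark 1.** Compared with [4, Lemma 19.34] or [8, Section 6], this proof omits Bernstein's inequality, the choice of truncation heights, the decomposition of $g$ according to the first scale at which its bracket is too wide, and the estimates for the discarded pieces. The only new step is the second chain, which mirrors the first. Upper tails enter only for finitely many fixed functions $u_m-l_m$, where the ordinary CLT suffices.

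The main theorem of [1] follows by applying one continuous map.

**Theorem 2.3.** *Suppose that*

$$
\mathcal F\subset L_2(Q_j)\quad\text{and}\quad J(\mathcal F,Q_j)<\infty,\qquad j=0,1. \tag{8}
$$

*Then $\Delta_n\Rightarrow\Delta$ in $l^\infty(\mathcal F)$, where $\Delta$ is a tight centered Gaussian field with covariance*

$$
\mathbb E\,(\Delta f\cdot\Delta g)=\frac{\operatorname{Cov}(\xi_f,\xi_g)}{p(1-p)},\qquad \xi_f=(\delta-p)\big(f(X)-Qf\big). \tag{9}
$$

*If $\mathcal H$ holds, then $\Delta$ is a $Q$-Brownian bridge.*

**Proof.** Let $P$ be the law of $(X,\delta)$, and let $\nu_n$ be the empirical process of the pairs. On $\mathcal X\times\{0,1\}$ define $f^{(j)}(x,d)=f(x)I(d=j)$ and $\chi(x,d)=d$, and put

$$
\mathcal K=\{f^{(j)}:f\in\mathcal F,\ j=0,1\}\cup\{\chi\}.
$$

An $\varepsilon$-bracket $[l,u]$ in $L_2(Q_j)$ gives an $\varepsilon$-bracket $[l^{(j)},u^{(j)}]$ in $L_2(P)$. Thus

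$$
N(\varepsilon,\mathcal K,P)\le N(\varepsilon,\mathcal F,Q_0)+N(\varepsilon,\mathcal F,Q_1)+1\le3N(\varepsilon,\mathcal F,Q_0)\,N(\varepsilon,\mathcal F,Q_1).
$$

So $J(\mathcal K,P)<\infty$, and Theorem 2.2 gives $\nu_n\Rightarrow\nu$ in $l^\infty(\mathcal K)$.

As in [1], write $\Lambda_n-\Lambda=(Q_{1n}-Q_1)-p_n(Q_n-Q)-(p_n-p)Q$. This identity says that $\Delta_n=\Phi(\nu_n,p_n)$, where $\Phi:l^\infty(\mathcal K)\times[0,1]\to l^\infty(\mathcal F)$ is given by

$$
\Phi(z,a)f=\frac{(1-a)\,z(f^{(1)})-a\,z(f^{(0)})-(Qf)\,z(\chi)}{\sqrt{a(1-a)}},\qquad 0<a<1,
$$

and $\Phi(z,0)=\Phi(z,1)=0$. Since $\mathcal K$ has an integrable envelope, $\sup_{f\in\mathcal F}|Qf|<\infty$. Hence $\Phi$ is continuous wherever $0<a<1$. As $p_n\to p$ in probability, (B) gives $\Delta_n\Rightarrow\Delta:=\Phi(\nu,p)$. This limit is a continuous linear image of $\nu$, so it is tight, centered and Gaussian.

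The function $(1-p)f^{(1)}-pf^{(0)}-(Qf)\chi$, evaluated at $(X,\delta)$, equals $\xi_f-pQf$. Constants do not affect covariances, so (2) gives (9). Under $\mathcal H$ the two factors of $\xi_f$ are independent and centered. Therefore

$$
\operatorname{Cov}(\xi_f,\xi_g)=\mathbb E(\delta-p)^2\cdot Q\big[(f-Qf)(g-Qg)\big]=p(1-p)\big(Q(fg)-Qf\,Qg\big),
$$

and (9) is the covariance of the $Q$-Brownian bridge. $\square$

Each $Q_j$ has mass at most one. Hence the analogue of (8) in $L_q(Q_j)$, for any $q\ge2$, implies (8) and is covered by the theorem.

**Remark 2.** In [1] the bracket inequalities are written as holding almost everywhere. The proof adapts to this convention as follows. Only countably many pairs $(l_k,u_k)$ occur. Set all of them equal to zero on the union of the null sets $\{l_k>u_k\}$, and put $\tilde g=\sup_kl_k$. Then $\tilde g=g$ almost everywhere, and $\tilde g$ satisfies (4) pointwise.

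The proofs now apply to $g\mapsto\nu_n\tilde g$ and give Theorem 2.3 for a version of $\Delta_n$. If the exceptional set for each cover can be chosen independently of $f$, as it can for countable $\mathcal F$, this version almost surely coincides with $\Delta_n$ on all of $\mathcal F$.

If the exceptional sets depend on $f$ arbitrarily, the statement can be false unless one passes to a version. Let $X$ be uniform on $[0,1]$ and independent of $\delta$, and let $\mathcal F$ consist of the indicators of finite sets. Each of them lies almost everywhere in the bracket $[0,0]$. Yet for the indicator $f$ of $\{X_i:i\le n,\ \delta_i=1\}$ we have, almost surely, $\Delta_nf=\sqrt{np_n(1-p_n)}\to\infty$.

## 3. Application to random censoring

We finish by checking (8) in the setting that motivates [1], allowing an unbounded weight. Let a lifetime $T$ and a censoring time $C$ be independent and positive, with continuous distribution functions $F$ and $G$. One observes $X=\min(T,C)$ and $\delta=I(T\le C)$. Denote the distribution function of $X$ by $H$.

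In the Koziol–Green model, $1-G=(1-F)^\beta$ for some $\beta>0$. Then $dQ_1=(1-F)^\beta dF$ and $dQ=(1+\beta)(1-F)^\beta dF$, so $\mathcal H$ holds with $p=1/(1+\beta)$.

Fix $w\ge0$ in $L_2(Q)$, and let $f_t(x)=w(x)I(x\le t)$ for $t\in[0,\infty]$. The function $t\mapsto Qf_t^2$ is continuous and nondecreasing. We can therefore choose points $0=s_0<\dots<s_r=\infty$, with $r\le1+\varepsilon^{-2}Qw^2$, between which its increments are at most $\varepsilon^2$. The sets $[f_{s_{i-1}},f_{s_i}]$ cover the class and are $\varepsilon$-brackets for both $Q_0$ and $Q_1$. Thus (8) holds.

By Theorem 2.3, in the Koziol–Green model the process

$$
\Delta_nf_t=\frac1{\sqrt{np_n(1-p_n)}}\sum_{i=1}^n(\delta_i-p_n)\,w(X_i)\,I(X_i\le t)
$$

converges weakly in $l^\infty([0,\infty])$ to the $Q$-Brownian bridge indexed by $\{f_t\}$. For $w\equiv1$ the limit is $B(H(\cdot))$, where $B$ is a standard Brownian bridge. This recovers formula (29) of [1].

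## References

[1] A. A. Abdushukurov, L. R. Kakadjanova, A class of special empirical processes of independence, *J. Sib. Fed. Univ. Math. Phys.*, **8** (2015), no. 2, 125–133.

[2] M. Ossiander, A central limit theorem under metric entropy with $L_2$ bracketing, *Ann. Probab.*, **15** (1987), no. 3, 897–919.

[3] A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[4] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[5] R. F. Bass, Law of the iterated logarithm for set-indexed partial sum processes with finite variance, *Z. Wahrsch. Verw. Gebiete*, **70** (1985), 591–608.

[6] D. Pollard, Maximal inequalities via bracketing with adaptive truncation, *Ann. Inst. H. Poincaré Probab. Statist.*, **38** (2002), no. 6, 1039–1052.

[7] J. Dedecker, M. Kroll, F. Merlevède, M. Wendler, The empirical process of strongly mixing data, arXiv:2612.26461, 2026.

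[8] S. van de Geer, J. Lederer, The Bernstein–Orlicz norm and deviation inequalities, *Probab. Theory Related Fields*, **157** (2013), 225–250; arXiv:1111.2450.

[9] A. Maurer, A bound on the deviation probability for sums of non-negative random variables, *J. Inequal. Pure Appl. Math.*, **4** (2003), no. 1, Article 15.

[10] S. Mendelson, Learning without concentration, *J. ACM*, **62** (2015), no. 3; arXiv:1401.0304.
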